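# A Multi–Item Production Planning Model with Setup Times: Finitely Many Families of Inequalities Give the Convex Hull for Bounded Integer Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PI, the single–period multi–item production planning model with setup times. Miller, Nemhauser and Savelsbergh proposed a linear programming formulation for identical items and positive setup costs, and asked for the convex hull. We describe the convex hull, without requiring identical items, when the data are bounded integers. Suppose that setup times and demands are integers, that setup time plus demand is at most $K$ for each item, and that the capacity is a real number $c\ge K$. Then the hull is given by elementary inequalities, reverse cover inequalities, and $2^{K^{O(1)}}$ further closed–form families. These families are specified by a finite test. They depend only on $K$ and the fractional part of $c$, and not on the number of items. For $K=1$, and for $K=2$ with integer capacity, one explicit further family suffices. We also show that the earlier formulation is not exact as stated, and that this family repairs it.

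**Keywords:** Mixed integer programming, convex hull, production planning, setup times, lifting, proximity

## 1 Introduction

The model PI of Miller, Nemhauser and Savelsbergh [2000] represents one period of multi–item capacitated lot–sizing. With $\mathcal P=\{1,\dots,P\}$, it reads

$$\min\ \sum_{i\in\mathcal P}(p_ix_i+q_iy_i+h_is_i)\tag{1}$$

subject to

$$x_i+s_i\ge d_i,\quad i\in\mathcal P,\tag{2}$$

$$\sum_{i\in\mathcal P}(x_i+t_iy_i)\le c,\tag{3}$$

$$x_i\le(c-t_i)y_i,\quad i\in\mathcal P,\tag{4}$$

$$x_i,s_i\ge0,\quad y_i\in\{0,1\},\quad i\in\mathcal P.\tag{5}$$

The demand $d_i>0$ is met from production $x_i$ or from incoming stock $s_i$. Production requires a setup, indicated by $y_i$, which takes $t_i\ge0$ units of the capacity $c$. We write $X$ for the feasible set and $a_i=t_i+d_i$.

Miller et al. [2001] studied the case PIC, in which $t_i=t$ and $d_i=d$ for all $i$. Their main result (Theorem 23 and Corollary 24) states that $(l,S)$, cover and reverse cover inequalities solve PIC by linear programming (LP) when $q>0$ and $h\ge0$. They left open the convex hull of PIC, and that of a related set of Goemans [1989].

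We remove both the assumption of identical items and the conditions on the costs, for the following instances.

**Definition 1** *An instance is* $K$–bounded *if all $t_i\ge0$ and $d_i\ge1$ are integers and $a_i\le K\le c$, where $K$ is an integer. The capacity may be real, and $\mu$ denotes its fractional part.*

Our main result, Theorem 14, is that one finite list of families of inequalities, depending only on $K$ and $\mu$, describes $\operatorname{conv}(X)$ for all $K$–bounded instances. An inequality in a family is obtained by distributing the items among a fixed number of classes, as for cover inequalities. If $q,h\ge0$, integrality is needed only for the sums $a_i$.

For general $K$ the list is large, and we define it by a finite test without writing it out. For $K=1$, and for $K=2$ with integer $c$, we give it explicitly. The family that appears is strictly larger than the cover family. Its extra members are needed even for PIC: a four–item example shows that the theorem of Miller et al. [2001] fails as stated, and Corollary 17 gives a correct version.

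Complete descriptions of related sets mostly require one or two distinct sizes. Padberg, Van Roy and Wolsey [1985] treat the single node flow set with constant capacities, and Wolsey and Yaman [2021] generalize it. Weismantel [1996] uses exchange vectors to describe knapsack polytopes with two weights. Absi and Kedad-Sidhoum [2008] and Doostmohammadi and Akartunalı [2015] give valid inequalities for extensions of PI. Cook et al. [1986] and Eisenbrand and Rothvoss [2025] describe integer hulls uniformly in the right–hand side, with bounds that depend on the number of variables. Our list is uniform in the number of variables as well.

Several of our tools are borrowed. The lifting of continuous and binary variables in pairs is in the spirit of Gu, Nemhauser and Savelsbergh [1999]. The zero–sum and proximity arguments are one–row versions of those of Eisenbrand and Weismantel [2020]. Keeping only the best few items of each size is a standard device in knapsack algorithms (see Polak, Rohwedder and Węgrzycki [2021]), and identifying a facet through its tight points follows Lovász [1979]. The difficulty particular to PI is that an item may be produced far beyond its demand. One item can then displace arbitrarily many others, so proximity does not apply directly.

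Section 2 presents the valid inequalities and the counterexample. Section 3 shows that the items with large production enter every remaining facet through one lifting formula. Section 4 proves the main theorem, and Section 5 gives the explicit cases. Section 6 treats separation, and Section 7 lists open questions.

## 2 Polyhedral Results for PI

Instances are $K$–bounded unless stated otherwise. Put $w_i=x_i+t_iy_i$ and $v_i=d_i-s_i$. The *elementary inequalities* are

$$0\le y_i\le1,\quad x_i\ge0,\quad v_i\le x_i,\quad v_i\le d_iy_i\quad(i\in\mathcal P),\qquad\sum_{i\in\mathcal P}w_i\le c.\tag{6}$$

Here $v_i\le d_iy_i$ is the $(l,S)$ inequality. Since each $s_i$ can be increased freely, every valid inequality can be written as

$$\sum_{i\in\mathcal P}\ell_i\le\eta,\qquad\ell_i=\alpha_iy_i+\beta_ix_i+\gamma_iv_i,\quad\gamma_i\ge0.\tag{7}$$

We call $\ell_i$ a *form*.

A *state* of item $i$ is either *off* ($x_i=y_i=0$) or *set up* ($y_i=1$ with some $x_i\ge0$). In both cases $v_i=\min(x_i,d_i)$. The *load* of the state is $w_i$. The three *corners* are the off state, the *idle* state ($y_i=1$, $x_i=0$) and the *full* state ($y_i=1$, $x_i=d_i$). Their loads are $0$, $t_i$ and $a_i$.

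We treat the slack of (3) as an additional *member* $0$, alongside the items. Its states are the loads $w_0\ge0$, its form is zero (so $\beta_0=0$), and its only corner is $w_0=0$. A *plan* assigns a state to each member, with total load $c$. It is *basic* if at most one member is not at a corner. Its *value* is $\sum_i\ell_i$, and it is *tight* if this equals $\eta$.

**Lemma 1** *Every plan is a convex combination of basic plans. Suppose that (7) induces a facet. Then any linear equation that holds at all tight basic plans, and contains no $s_i$ with $\gamma_i=0$, is a multiple of $\sum_i\ell_i=\eta$.*

**Proof:** Fix $y$ and, for each item that is set up, one of the ranges $x_i\le d_i$ and $x_i\ge d_i$. The corresponding plans form a polytope given by bounds and one equation, so its vertices are basic. Hence $\operatorname{conv}(X)$ is generated by the basic plans and the unit directions of $s$. These directions, together with the plans in which at most one item is set up, show that it is full–dimensional. The second claim follows. □

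Given a form $\ell$ and a *price* $\theta$, the *reduced value* of a state is $\ell-\theta w$. Let $\phi(\theta)$ be the largest reduced value of a corner, and call the corners attaining it *$\theta$–best*. Let $z(\theta)$ and $\hat z(\theta)$ be their least and greatest loads. The function $\phi$ is convex and piecewise linear, with right derivative $-z$ and left derivative $-\hat z$. It has at most two *breakpoints*, the prices at which $z<\hat z$.

**Lemma 2** *For the form of any item:*

*(a) If $\beta\le\theta$, no state has reduced value above $\phi(\theta)$. If $\beta<\theta$, every state attaining $\phi(\theta)$ is a convex combination of $\theta$–best corners.*

*(b) A state with load less than $z(\theta)$ has reduced value less than $\phi(\theta)$.*

*(c) If $\beta\le\theta$ and $z(\theta)=t+d$, or if $\beta<\theta$ and $\hat z(\theta)=t+d$, then $\gamma>0$.*

**Proof:** The reduced value is affine with slope $\beta+\gamma-\theta$ from idle to full, and affine with slope $\beta-\theta$ beyond full. All three claims follow. □

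For $R\subseteq\mathcal P$ put $F_R(\theta)=\theta c+\sum_{i\in R}\phi_i(\theta)$.

**Proposition 3 (Tail Lifting)** *Let $(R,T)$ partition $\mathcal P$, and let $\sum_{i\in R}\ell_i\le\eta$ hold for all plans with $T$ off. For $j\in T$ choose a* slope *$\pi_j\ge\max_{i\in R\cup\{0\}}\beta_i$ with $F_R(\pi_j)\ge\eta$. Then*

$$\sum_{i\in R}\ell_i+\sum_{j\in T}\big(\pi_jw_j-(F_R(\pi_j)-\eta)y_j\big)\le\eta\tag{8}$$

*is valid for $X$. Suppose also that $\pi_j>0$ and $F_R(\pi_j)>\eta$ for all $j\in T$. Then in a tight plan in which some $j\in T$ is set up, the rest of $T$ is off, $w_0=0$, and every $i\in R$ attains $\phi_i(\pi_j)$.*

**Proof:** Among the items of $T$ that are set up, let $j$ have the largest slope. By Lemma 2(a), the left side of (8) is at most

$$F_R(\pi_j)-\pi_jw_0-\sum_{k\in T}(F_R(\pi_k)-\eta)y_k\le\eta.$$

The conditions for equality can be read from this bound. □

For a vector $u$ with $u_i\in\{0,t_i,a_i\}$, define

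$$L_u=\sum_{i:\,u_i=a_i}(t_iy_i+v_i)+\sum_{i:\,u_i=t_i}t_iy_i,\qquad\kappa=c-\sum_iu_i.$$

On plans, $L_u=\sum_i\min(w_i,u_i)$.

**Proposition 4 (Reverse Cover Inequalities)** *If $\kappa\ge0$ and $u$ vanishes on $T$, then the following is valid:*

$$L_u+\sum_{j\in T}(w_j-\kappa y_j)\le c-\kappa.\tag{9}$$

**Proof:** Apply Proposition 3 to $L_u\le c-\kappa$ with all slopes equal to $1$. Here $F_R(1)=c$. □

The reverse covers of Miller et al. have $u_i\in\{0,a_i\}$. The next family comes from mixed integer rounding (Nemhauser and Wolsey [1990]) followed by tail lifting.

**Proposition 5 (Mixed Cover Inequalities)** *Let $\kappa=(m-1)K+\rho$, with $m\ge1$ an integer and $0<\rho<K$, and put $\tau=1-\rho/K$. Let $A,T',T''$ be disjoint sets on which $u$ vanishes, with $a_i=K$ for $i\in A$. Then the following is valid:*

$$L_u+\sum_{i\in A}(t_iy_i+v_i-\rho y_i)+\tau\sum_{j\in T'}(w_j-\rho y_j)+\sum_{j\in T''}(w_j-m\rho y_j)\le c-m\rho.\tag{10}$$

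**Proof:** Let $T=T'\cup T''$ be off, and let $n$ items of $A$ be set up. The left side is at most $c-n\rho$, and at most $c-\kappa+n(K-\rho)$. The first bound suffices if $n\ge m$, and the second if $n\le m-1$. With $\eta=c-m\rho$ we have $F_R(1)-\eta=m\rho$ and $F_R(\tau)-\eta=m\rho-\rho\kappa/K=\rho\tau$. Apply Proposition 3. □

For identical items, the cover inequalities of Miller et al. [2001] have $u=0$ and $T''=\emptyset$.

**Proposition 6** *There is an instance of PIC with $q,h>0$ for which the LP with (4), (6), and all cover and reverse cover inequalities of Miller et al. [2001] has a smaller optimal value than PIC.*

**Proof:** Take $P=4$, $t=0$, $d=1$ and $c=5/2$. With $K=1$, $u=(1,0,0,0)$, $A=\{2,3\}$ and $T''=\{4\}$, inequality (10) is

$$v_1+v_2+v_3-\tfrac12(y_2+y_3)+x_4-y_4\le\tfrac32.\tag{11}$$

Its left side equals $19/12$ at

$$y=(1,\tfrac13,\tfrac13,\tfrac12),\quad x=(\tfrac12,\tfrac13,\tfrac13,\tfrac54),\quad v=(\tfrac12,\tfrac13,\tfrac13,\tfrac12).$$

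This point satisfies (4) and (6). The covers read $\sum_A(v_i-y_i/2)+\frac12\sum_{T'}(x_j-y_j/2)\le1$, and the four items contribute at most $0,\frac16,\frac16,\frac12$.

The reverse covers read $\sum_Sv_i+\sum_T(x_j-(\frac52-|S|)y_j)\le|S|$, with $|S|\in\{1,2\}$. For $|S|=1$ the left side is at most $\frac12+\frac12$. For $|S|=2$ the items contribute $0,\frac16,\frac16,1$ when placed in $T$. Moving two of them to $S$ adds at most $\frac12+\frac16$, for a total of $2$. So the point is feasible for the LP.

Now take $p=(0,0,0,-1)$, $q=(\frac1{20},\frac12,\frac12,1)$ and $h=(1,1,1,\frac1{20})$. By (11), every point of $X$ costs at least $3/2$. The fractional point costs $179/120$. □

The example meets the assumptions of Miller et al. [2001], which allow $t=0$ and do not restrict the sign of $p$.

## 3 Structure of the Facets

Let (7) induce a facet, and put $F=F_{\mathcal P}$. Define

$$\theta^*=\min\Big\{\theta\ge0:\sum_{i\in\mathcal P}z_i(\theta)\le c-K\Big\},\qquad T=\{j\in\mathcal P:\beta_j\ge\theta^*\},\qquad R=\mathcal P\setminus T.$$

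The minimum exists because each $z_i$ is right–continuous and eventually zero. The slope of $F$ on $[\theta^*,\infty)$ is at least $K$.

**Proposition 7** *If the facet is not induced by (6) or (9), then:*

*(i) $\theta^*>0$, $F_R(\theta^*)>\eta$, and $\sum_Rz_i(\theta^*)\le c-K<\sum_R\hat z_i(\theta^*)$;*

*(ii) (7) has the form (8), with $\pi_j=\beta_j$ and $F_R(\pi_j)>\eta$ for $j\in T$;*

*(iii) in every tight plan, all members of $R\cup\{0\}$ have load less than $2K$.*

**Proof:** If $F(\theta^*)>\eta$, put $\theta_0=\theta^*$ and $T_0=T$. In this case $\theta^*>0$, since otherwise $0$–best corners with loads $z_i(0)$ would give a plan of value $F(0)>\eta$. If $F(\theta^*)\le\eta$, choose $\theta_0\ge\theta^*$ with $F(\theta_0)=\eta$, and put $T_0=\{j:\beta_j>\theta_0\}$. In both cases $\beta_j>0$ and $F(\beta_j)>\eta$ for $j\in T_0$.

Fix $j\in T_0$, and let $f_j$ be the reduced value of its full state at price $\beta_j$. Then $\phi_j(\beta_j)=\max(0,f_j)$. Put every other item at a $\beta_j$–best corner of least load, and give $j$ the remaining capacity, which is at least $K$. This plan has value $F(\beta_j)+\min(0,f_j)$, so $f_j\le\eta-F(\beta_j)$. Using $v_j\le d_jy_j$, we obtain on $X$

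$$\ell_j\le\beta_jw_j+f_jy_j\le\beta_jw_j-(F(\beta_j)-\eta)y_j.\tag{12}$$

We have $F(\beta_j)\ge F(\theta_0)+K(\beta_j-\theta_0)$. By (12), the idle and full states of $j$ therefore have reduced value at most $\eta-F(\theta_0)\le0$ at all prices $\theta\ge\theta_0$. Thus $F=F_{\mathcal P\setminus T_0}$ on $[\theta_0,\infty)$.

By Proposition 3, replacing every $\ell_j$, $j\in T_0$, by the right side of (12) gives a valid inequality. It is tight on the facet and has the same nonzero coefficients $\beta_j$, so it coincides with (7).

Suppose that $F(\theta^*)\le\eta$. In a tight plan with $T_0$ off, Lemma 2(a) and $F(\theta_0)=\eta$ show that $\theta_0w_0=0$ and that each $i\notin T_0$ attains $\phi_i(\theta_0)$. The other tight plans are described by Proposition 3. There are three cases.

- If $\theta_0>0$, all tight plans have $w_0=0$, and the facet is induced by (3).
- If $\theta_0=0$ and $T_0=\emptyset$, then (7) is the sum of the inequalities $\ell_i\le\phi_i(0)$, with $\beta_i\le0$. The single–item inequalities in (6) define a polyhedron whose vertices are the corners and whose extreme rays increase $x_i$ or $s_i$. So (6) implies (7).
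- If $\theta_0=0$ and $T_0\ne\emptyset$, consider (9) with $u_i=z_i(0)$ and the set $T_0$. A tight plan with $T_0$ off has $w_i\ge u_i$ for all $i$. Any other tight plan has $w_0=0$, exactly one item of $T_0$ set up, and $w_i\le u_i$ outside $T_0$. In both cases (9) is tight. By Lemmas 2(c) and 1, it induces the facet.

Each case contradicts the hypothesis. Hence $F(\theta^*)>\eta$, and (ii) holds. The set–up corners of items in $T$ now have negative reduced value at $\theta^*$, so $\hat z_j(\theta^*)=0$ on $T$. Statement (i) follows from the minimality of $\theta^*>0$.

For (iii), let $j\in R\cup\{0\}$ have $w_j\ge2K$ in some plan, and put $\theta=\max(0,\beta_j)<\theta^*$. Summing over the items other than $j$ gives

$$\sum_{i\ne j}z_i(\theta)>c-2K\ge\sum_{i\ne j}w_i.$$

So some $i\ne j$ has $\delta=z_i(\theta)-w_i\in(0,K]$. Move $i$ to a $\theta$–best corner of least load, and reduce $w_j$ by $\delta$. By Lemma 2(b), item $i$ gains more than $\theta\delta$, while $j$ loses $\beta_j\delta\le\theta\delta$. The plan was therefore not tight. □

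## 4 The Convex Hull of PI

This section proves the main theorem. We first define the families and show that a finite test certifies their validity. We then attach a family to each facet and bound the size of its description.

**Lemma 8** *A finite family of integers in $[-D,D]$ with sum zero, where $D\ge1$ is an integer, can be partitioned into zero–sum groups of at most $2D$ terms.*

**Proof:** Zeros form groups by themselves. Order the other terms by taking a positive one when the running sum is nonpositive, and a negative one otherwise. The running sums lie in $\{1-D,\dots,D\}$. If there are more than $2D$ terms, two of the first $2D+1$ sums coincide. Remove the terms between them and use induction. □

Let $\Lambda=(\mathbb Z\cup(\mathbb Z+\mu))\cap[0,2K)$.

**Definition 2** *A* role *consists of integers $t\ge0$ and $d\ge1$ with $t+d\le K$, a form, and a* base state. *A* pattern *is a finite list of roles, each marked* single *or* repeatable, *together with a base slack $\bar w_0$.*

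*A* realization *is a finite set of items, each carrying a role, in which no single role is used twice. Its capacity is $\bar w_0$ plus the sum of the base loads $\bar w_i$. The base states form its* base plan.

**Definition 3** *A pattern is* admissible *if the following hold.*

*(A1) The base loads and $\bar w_0$ lie in $\Lambda$. At most one base state, counting that of the slack, is not a corner.*

*(A2) There is a price $\theta>0$, larger than the coefficient $\beta$ of every role, such that every base state is a $\theta$–best corner, except for at most $4K$ single roles.*

*(A3) The base plan has maximum value in every realization with at most $14K$ items.*

This is a finite test, since only basic plans need to be examined in (A3). Below, the *size* and the *gain* of a change of state are the resulting changes in load and in value.

**Proposition 9** *The base plan has maximum value in every realization of an admissible pattern.*

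**Proof:** Suppose that an optimal basic plan is better than the base plan. Let $j$ and $k$ be the members that are not at corners in the optimal plan and in the base plan, respectively. If there is no such member, take the slack. Let $J$ consist of the items other than $j$ and $k$. Their changes have integer sizes $\delta_i\in[-K,K]$, with sum $E<4K$.

If $w_j<2K$, then also $E>-4K$. If $w_j\ge2K$, no item of $J$ with a $\theta$–best base state has $\delta_i<0$. Indeed, restoring such an item at the expense of $j$ would gain at least $(\theta-\beta_j)|\delta_i|>0$. So at most $4K$ of the $\delta_i$ are negative. Remove these items from $J$ one at a time for as long as $E\le-4K$. In both cases we reach $|E|<4K$.

Append the term $-E$ to $(\delta_i)_{i\in J}$ and apply Lemma 8 with $D=4K$. By (A3), each group without the appended term has nonpositive gain. Undo the changes in all these groups. The resulting plan is still better than the base plan, and differs from it in at most $(8K-1)+4K+2\le14K$ items. This contradicts (A3). □

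The *family* of an admissible pattern consists of the following inequalities (8). Choose $R\subseteq\mathcal P$ and assign roles to its items, with matching $(t,d)$, so that $R$ is a realization with capacity $c$. Let $\eta=\sum_R\bar\ell_i$, where $\bar\ell_i$ is the value of the base state. For each $j\notin R$, let $\pi_j\ge\max_{R\cup\{0\}}\beta_i$ be a breakpoint of some item of $R$. Then

$$F_R(\pi_j)-\eta=\pi_j\bar w_0+\sum_{i\in R}\big(\phi_i(\pi_j)-\bar\ell_i+\pi_j\bar w_i\big)\ge0.\tag{13}$$

These inequalities are valid by Propositions 3 and 9. Both $\eta$ and (13) are affine functions of the numbers of items in the roles, so no optimization is needed to write them down.

Until Theorem 14, fix a facet as in Proposition 7. It has a tight basic plan with $T$ off. Otherwise Proposition 3 and Lemma 1 would make $\sum_Ty_j=1$ a multiple of the facet equation, although $\beta_j>0$ on $T$. Fix such a plan as the base plan. Its loads $\bar w_i$ lie in $\Lambda$ by Proposition 7(iii).

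**Lemma 10** *In the base plan, all but at most $4K$ items of $R$ are at $\theta^*$–best corners.*

**Proof:** Switch the items one at a time from $z_i(\theta^*)$ to $\hat z_i(\theta^*)$. By Proposition 7(i), we reach $\theta^*$–best corners whose loads $u_i$ satisfy $c-K<\sum_Ru_i\le c$. Let $k$ be the member not at a corner in the base plan, or the slack if there is none, and put $u_0=0$. Then

$$E=\sum_{i\in R\setminus\{k\}}(u_i-\bar w_i)=\Big(\sum_Ru_i-c\Big)-u_k+\bar w_k$$

is an integer with $|E|<2K$. Append $-E$ to the terms $u_i-\bar w_i$, $i\in R\setminus\{k\}$, and apply Lemma 8 with $D=2K$.

For a group without the appended term, moving its items to the chosen corners gives a plan. The gain is a sum of nonnegative increases in reduced value, and it cannot be positive. So these items are already at $\theta^*$–best corners. Only $k$ and at most $4K-1$ other items remain. □

A *move* takes an item of $R$ from its base state to another state with load in $\Lambda$. The sizes of moves from a corner lie in $(\mathbb Z\cup(\mathbb Z+\mu))\cap[-K,2K)$, which has at most $6K$ elements. For each such size, rank the items of $R$ that have a move of that size by the best gain of such a move. *List* the first $14K$ of them, or all if there are fewer.

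The *core* $C$ consists of all listed items, the exceptions in Lemma 10, and one item of $R$ with a nonzero form. Such an item exists because $\theta^*>0$ is a breakpoint of an item of $R$. Thus $|C|=O(K^2)$.

An *exchange* changes the base states of some members of $R\cup\{0\}$ and preserves the total load. Its gain is nonpositive. Suppose that an exchange with at most $14K$ items contains a move of an item outside $C$. The list for that size is then full, and contains an item not involved in the exchange. We can *substitute* that item's move without lowering the gain.

The *pattern of the facet* has base slack $\bar w_0$ and one single role for each core item. It has one repeatable role for each distinct combination of $(t_i,d_i)$, form and base state in $R\setminus C$.

**Lemma 11** *The pattern of the facet is admissible.*

**Proof:** Conditions (A1) and (A2) hold with $\theta=\theta^*$. Suppose that a basic plan improves on the base plan in a realization with at most $14K$ items. Identify the items in single roles with the corresponding core items. If the item not at a corner has a repeatable role, identify it with an item of $R\setminus C$ in that role.

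The other changed items in repeatable roles move between corners. Replace them one at a time by unused listed items, with moves of the same size and at least the same gain. We obtain an exchange with positive gain, a contradiction. □

We next construct a linear system that determines the facet. Put $r_i=\beta_i+\gamma_i$, so that a set–up state has value

$$\alpha_i+r_i\min(x_i,d_i)+\beta_i(x_i-d_i)^+.$$

The unknowns are $\alpha_i,r_i,\beta_i$ for $i\in R$, and one unknown for each distinct slope $\pi_j$, $j\in T$. Let $\xi$ be the vector of their actual values.

Call an exchange *short* if it has at most $8K+1$ members and all its new loads lie in $\Lambda$. Call a move *active* if it belongs to a short exchange with gain zero. The system $\Sigma$ consists of all equations of the following kinds that $\xi$ satisfies.

- (E1) The gain of a short exchange within $C\cup\{0\}$ is zero.
- (E2) An active move of an item outside $C$ has the same gain as a move of a core item.
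- (E3) $r_i=\beta_i$.
- (E4) Two $\pi_j$–best corners of an item of $R$ have the same reduced value at the slope $\pi_j$.

**Lemma 12** *Every solution of $\Sigma$ is a multiple of $\xi$.*

**Proof:** A solution $\xi'$ defines linear expressions $\ell'_i$ for $i\in R$, and slopes $\pi'_j$. Let $\eta'$ be the resulting value of the base plan. By (E4), $\ell'_i-\pi'_jw_i$ takes a common value $\phi'_{ij}$ on the corners that are $\pi_j$–best for $\ell_i$. For $j\in T$ put

$$\ell'_j=\pi'_jw_j-\Big(\pi'_jc+\sum_{i\in R}\phi'_{ij}-\eta'\Big)y_j.$$

We claim that every tight basic plan satisfies $\sum_{\mathcal P}\ell'_i=\eta'$. If an item of $T$ is set up, this follows from Proposition 3 and Lemma 2(a).

If $T$ is off, compare the plan with the base plan. The changes have sizes in $(-2K,2K)$ and sum to zero. At most two sizes are not integers, and we merge these into one integer term. Lemma 8 with $D=4K$ splits the changes into short exchanges. Their gains are nonpositive and sum to zero, so all are zero.

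In each exchange, substitute core moves one at a time for the moves of items outside $C$. The gain stays zero, so each replaced move has the same gain as its substitute. By (E2) and (E1), the exchange also has gain zero under $\xi'$. This proves the claim.

By (E3), the equation contains no $s_i$ with $\gamma_i=0$. Lemma 1 completes the proof. □

**Lemma 13** *The vector $\xi$ has $K^{O(1)}$ distinct entries.*

**Proof:** Call an unknown *global* if it belongs to a core item, or if it is a slope equal to $\theta^*$ or to a breakpoint of a core item. There are $O(K^2)$ global unknowns. The other slopes are *free*, and they exceed $\theta^*$. A slope occurs in (E4) for item $i$ only if it is a breakpoint of $i$. Hence (E1), and (E3) and (E4) for core items, contain only global unknowns.

We first divide the unknowns of the items in $R\setminus C$ into *blocks* of at most three, each attached to at most one free slope. Every remaining equation will involve only one block, its slope, and global unknowns. If at most one breakpoint of $i$ is a free slope, its three unknowns form a block.

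Suppose instead that $i$ has two breakpoints $\pi>\pi'$, both free slopes. Then $t_i>0$, and its equations (E4) are $\alpha_i=\pi t_i$ and $r_i=\pi'$. Since $\beta_i<\theta^*<\pi'$, it has no equation (E3), and its base state is full.

The move of $i$ to the off state is not active. This move has size $-a_i$ and gain $-\pi t_i-\pi'd_i<-\pi'a_i$. The item also has a move of size $-1$ and gain $-\pi'$, so $14K$ listed items have such moves with gain at least $-\pi'$. In a short exchange, $a_i$ of them could replace the move to off and strictly increase the gain.

Every other move of $i$, of size $\delta$, has gain $r_i\delta$ or $\beta_i\delta$. We can therefore use three blocks: $\{\alpha_i\}$ attached to $\pi$, $\{r_i\}$ attached to $\pi'$, and $\{\beta_i\}$ unattached.

The global part of $\xi$ is nonzero. By Lemma 12, no nonzero solution of $\Sigma$ vanishes on the global unknowns. This has two consequences.

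1. The equations of a block determine it from its slope and the global unknowns. Otherwise $\Sigma$ would have a nonzero solution supported on that block.
2. For each free slope, the equations of some attached block determine both the slope and that block from the global unknowns. Otherwise, by 1, the equations of every attached block would have a solution with global part $0$ and slope $1$. These would combine into a solution of $\Sigma$.

An equation of a block contains at most three global unknowns. Its coefficients have the form $n+n'\mu$, with integers $|n|\le2K$ and $|n'|\le1$. Up to renaming the block and its slope, there are thus $K^{O(1)}$ possible equations.

The value of a free slope is determined by the global values and at most four such equations, so free slopes take $K^{O(1)}$ values. The values in a block are determined by the global values, at most one slope value, and at most three equations. So they too range over $K^{O(1)}$ possibilities. □

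For an integer $N$, let $\mathcal L_N(K,\mu)$ be the set of admissible patterns with at most $N$ roles in which every coefficient of every form is the value at $\mu$ of an integer polynomial of degree at most $N$, with coefficients in $[-2^N,2^N]$. For integer capacity, these values are simply the integers in that interval.

**Theorem 14** *There is an absolute constant $b$ such that the following holds with $N=(2K)^b$. For every $K$–bounded instance whose capacity has fractional part $\mu$, $\operatorname{conv}(X)$ is described by (6), (9), and the families of the patterns in $\mathcal L_N(K,\mu)$. This list has $2^{K^{O(1)}}$ patterns and depends only on $K$ and $\mu$.*

**Proof:** All these inequalities are valid. Consider a facet not induced by (6) or (9). Each of its slopes is a breakpoint of an item of $R$. Otherwise the corresponding unknown would not occur in $\Sigma$, contrary to Lemma 12. By Proposition 7(ii) and Lemma 11, the facet belongs to the family of an admissible pattern. By Lemma 13, this pattern has $K^{O(1)}$ roles.

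Identify the unknowns of $\Sigma$ that have equal values in $\xi$. The new system has $n=K^{O(1)}$ unknowns and a one–dimensional solution space. Each original equation has $O(K)$ terms, so the new entries are polynomials in $\mu$ of degree at most one, with integer coefficients of size $O(K^2)$.

By Cramer's rule, after a positive scaling of the facet, the entries of $\xi$ are signed minors of order $n-1$. These are integer polynomials in $\mu$ of degree less than $n$, with coefficients of size $2^{K^{O(1)}}$. The same holds for $\gamma_i=r_i-\beta_i$. Hence the pattern lies in $\mathcal L_N(K,\mu)$ for a suitable $b$. Finally, $|\mathcal L_N(K,\mu)|=2^{O(N^3)}$. □

For every fixed pair of integers $(t,d)$ and every $\mu$, Theorem 14 describes the convex hull of PIC for all $P$ and all $\lfloor c\rfloor\ge t+d$. It does the same for the set of Goemans [1989],

$$\Big\{(x,y):\sum_i(x_i+ty_i)\le c,\ \ 0\le x_i\le dy_i,\ \ y_i\in\{0,1\}\Big\},$$

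whose hull is the face $v=x$. Capacities $c<K$ also occur as faces: add an item with $(t,d)=(0,K)$, increase $c$ by $K$, and fix the new item in its full state.

When the setup costs are nonnegative, the setup times need not be integers.

**Corollary 15** *Let $t_i\ge0$ and $d_i>0$ be real, with integer sums $a_i\le K\le c$, and let $q,h\ge0$. Take a linear description of the convex hull for the instance with zero setup times and demands $a_i$. Substitute $(w_i,y_i,t_iy_i+v_i)$ for $(x_i,y_i,v_i)$, and add $x\ge0$. Minimizing (1) over this system gives the optimal value of PI.*

**Proof:** Let $X'$ be the feasible set of the auxiliary instance, written in the original variables. Then $X=X'\cap\{x\ge0\}$, so the LP is a relaxation of PI. Apart from a constant, the cost of item $i$ on $\operatorname{conv}(X')$ is

$$p_ix_i+q_iy_i-h_iv_i\ge(p_i-h_i)x_i.$$

For items with $p_i\ge h_i$, this is nonnegative on the LP region, and we replace it by zero. The minimum of the modified objective over $X'$ is at most the LP value.

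In a minimizer, switch off all items with $p_i\ge h_i$, and all remaining items with $x_i<0$. The latter had positive cost. The result is a point of $X$ whose true cost is at most the LP value. □

## 5 Explicit Descriptions for Special Cases

In the two smallest cases, the mixed cover inequalities replace the whole list.

**Theorem 16** *For a $K$–bounded instance with $K=1$, or with $K=2$ and $c$ an integer, $\operatorname{conv}(X)$ is described by (6), (9) and (10).*

**Proof:** Take a facet not induced by (6) or (9), and apply Proposition 7. Write $z_i,\hat z_i$ for the values at $\theta^*$. They are zero on $T$, and we set them to zero for the slack. Put $\Gamma=F_R(\theta^*)-\eta>0$.

The *loss* of a state of $i\in R$ is $\phi_i(\theta^*)-\ell_i+\theta^*w_i\ge0$, and the loss of the slack is $\theta^*w_0$. A plan with $T$ off has total loss at least $\Gamma$, with equality exactly when it is tight. States with zero loss have loads in $[z_i,\hat z_i]$. Over the set–up states, the loss is convex in the load and strictly increasing beyond full.

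If $K=1$, then $\mu>0$, since otherwise Proposition 7(i) would give a plan with zero loss. Put $\rho=\mu$ if $K=1$, and $\rho=1$ if $K=2$. Assign to the loads $0,\rho,K,K+\rho,2K,\dots$ the *heights* $0,1,2,3,4,\dots$, and let $H$ be the height of $c$. The heights in a basic plan sum to $H$. Conversely, states whose heights sum to $H$ form a plan, provided that, when $K=1$, exactly one height is odd. All plans constructed below meet this proviso.

Let $e_i$ and $\hat e_i$ be the heights of $z_i$ and $\hat z_i$. By Proposition 7, $\sum e_i\le H-2$ and $\sum\hat e_i\ge H-1$, and members outside $T$ have height at most $3$ in tight basic plans. Since $t_i\le\rho$, each member has exactly one state at each height $e\ge1$. Denote its loss by $\epsilon_i(e)$, and define

$$Z=\{i\in R:\hat e_i=0,\ \epsilon_i(2)\le\Gamma\}.$$

Convexity gives the following observation.

(O) *If $z_i=0$ and $\epsilon_i(1)\ge\Gamma\ge\epsilon_i(2)$, then every set–up state of $i$ with height at most $1$ has loss at least $\Gamma$. So off has zero loss and is the unique best state of load zero.*

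*Case 1: $\sum\hat e_i=H-1$.* Put all members at best corners of heights $\hat e_i$, and raise one of them by one height. This gives a plan, so $\epsilon_i(\hat e_i+1)\ge\Gamma$ for all $i\in R\cup\{0\}$. Thus (O) applies to $Z$, and all set–up states of items in $Z$ have positive loss.

Consider (9) with $u=\hat z$ and the set $T\cup Z$. It is tight under either of the following conditions:

- (a) $T\cup Z$ is off, and $w_i\ge\hat z_i$ for all $i$;
- (b) exactly one item of $T\cup Z$ is set up, and $w_i\le\hat z_i$ for all other members.

Take a tight basic plan. If an item of $T$ is set up, Proposition 3 and (O) give (b). So let $T$ be off.

Suppose that a member $i\notin Z$ has height above $\hat e_i$. Its loss is at least $\Gamma$, and it exceeds $\Gamma$ if the height is above $\hat e_i+1$. Hence the height is $\hat e_i+1$, and all other losses vanish. Since the heights sum to $H$, (a) holds.

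Otherwise some item of $Z$ is set up, and (b) holds unless two are. In that event both have height $2$ or $3$, by (O). The members outside $Z$ then fall short of their heights $\hat e_i$ by at least $3$ in total, and by at most $2$ each. We can therefore restore one or two of them to best corners of height $\hat e_i$, adding exactly $2$ to the total height. When $K=1$ only one height is odd, so a single member is restored.

To compensate, switch off one of the two items if it has height $2$, and otherwise lower both from $3$ to $2$. The latter occurs only when $K=2$. The total loss strictly decreases, which is impossible.

By Lemmas 2(c) and 1, (9) induces the facet. This excludes Case 1.

*Case 2: $\sum\hat e_i\ge H$.* No item has zero loss at two consecutive heights. Otherwise, switching the other items from $e_i$ to $\hat e_i$ one at a time, in steps of at most $2$, would produce a plan with zero loss.

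Let $A=\{i\in R:e_i=0,\ \hat e_i=2\}$. Items of $A$ have $a_i=K$, and they have zero loss only at heights $0$ and $2$. Every other member of $R\cup\{0\}$ has zero loss only at height $e_i$. Since no plan has zero loss,

$$H-\sum e_i=2m-1\quad\text{for an integer } m \text{ with } 2\le m\le|A|.$$

Consider a state of $i\in R\cup\{0\}$ with height $e\le3$ and $e-e_i$ odd. Then $e-e_i\in\{-1,1,3\}$, and $-1$ does not occur for $i\in A$. We can complete this state to a plan with no other loss by making $m$, $m-1$ or $m-2$ other items of $A$ full. So the state has loss at least $\Gamma$. In particular, (O) applies to $A\cup Z$.

Consider (10) with $u=z$, the set $A$, and

$$T'=Z\cup\{j\in T:\pi_j=\theta^*\},\qquad T''=\{j\in T:\pi_j>\theta^*\}.$$

Define *new losses* for the members outside $T''$ from the forms of (10) and the price $\tau$. By the computation in Proposition 5, a plan with $T''$ off is tight for (10) exactly when its new losses sum to $\rho\tau$. The new loss is

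$$\begin{cases}\tau w_i-\min(w_i,K)+\rho y_i,&i\in A,\\ \rho\tau y_i,&i\in T',\\ \tau(w_i-z_i)^++(1-\tau)(z_i-w_i)^+,&\text{otherwise.}\end{cases}$$

It vanishes at every state with zero old loss. It equals $\rho\tau$ at heights $e_i\pm1$, and at height $3$ for $i\in A\cup Z$.

Take a tight basic plan of the facet.

- If $T$ is off, parity gives a member $i$ whose height differs from $e_i$ by an odd number. Its old loss is $\Gamma$, and all other old losses vanish. If the difference is $3$, then $\epsilon_i(2)<\Gamma\le\epsilon_i(1)$, so $i$ is not the slack and lies in $A\cup Z$. The new losses therefore sum to $\rho\tau$.
- If $j\in T$ is set up and $\pi_j=\theta^*$, all old losses vanish by Proposition 3, and $j$ contributes the new loss $\rho\tau$.
- If $j\in T''$ is set up, Proposition 3 and (O) show that $w_0=0$, that $w_i\le z_i$ on $R$, and that $A\cup T'\cup(T''\setminus\{j\})$ is off. The left side of (10) equals $c-m\rho$.

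So (10) is tight in each case. By Lemmas 2(c) and 1, it induces the facet. □

After scaling, the case $K=2$ gives the convex hull of PIC, and of the set of Goemans, when $t=d$ and $c\ge2t$ is a multiple of $t$. Combining Theorem 16 with Corollary 15 gives the following.

**Corollary 17** *Let $t_i\ge0$ and $d_i>0$ be real, and let $q,h\ge0$. Suppose that, in a suitable unit, either all $a_i=1$ and $c\ge1$, or all $a_i\in\{1,2\}$ and $c\ge2$ is an integer. Then minimizing (1) over (6), (9) and (10), with $K=1$ or $K=2$ respectively, gives the optimal value of PI. Only the vectors $u$ with $u_i\in\{0,a_i\}$ are needed.*

**Proof:** The proofs of Propositions 3–5 do not use integrality of the data, so the inequalities are valid. They imply the system obtained from Theorem 16 by the substitution in Corollary 15. □

The first alternative includes every instance of PIC with $c\ge t+d$. Thus the LP result of Miller et al. [2001] becomes correct for these instances once covers are replaced by mixed covers.

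## 6 Separation

As in Miller et al. [2001], separation becomes easy once we fix the quantities on which the coefficients depend.

**Proposition 18** *For a $K$–bounded instance, (9) and (10) can be separated in $\mathcal O(K^2P^3)$ arithmetic operations. The family of a pattern with $n$ roles can be separated by solving at most $(P+1)^n$ assignment problems.*

**Proof:** For (9) and (10), fix the integer $\sum_iu_i\in[0,KP]$. This fixes all coefficients. Each item now chooses among at most six terms, with weights $0$, $t_i$ or $a_i$, subject to the prescribed total weight. Dynamic programming finds the best choice in $\mathcal O(KP^2)$ operations.

For a pattern, fix the number of items in each role. This fixes $\eta$, the available slopes, and the coefficients (13). An item placed in $T$ takes its best slope. It remains to assign the items to the prescribed positions so as to maximize the left side. □

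## 7 Conclusions and Future Directions

For integer setup times and demands of bounded size, the convex hull of PI is described by finitely many families of inequalities, however many items there are. Large production quantities are accounted for by tail lifting, and the rest of a facet is determined by exchanges among a bounded number of items.

Our answer to the convex hull questions for PIC and for the set of Goemans is a list that depends on the size of the data. It is not a single list for all $t$ and $d$. We have written it out only for $K=1$ and for $K=2$ with integer capacity, and we do not claim that the general list is minimal. It would be useful to determine the families needed for $K=3$, and the true growth of their number with $K$. It also remains to test mixed cover inequalities and tail lifting in branch–and–cut algorithms for multi–period lot–sizing.

## References

N. Absi and S. Kedad-Sidhoum. The multi–item capacitated lot–sizing problem with setup times and shortage costs. *European Journal of Operational Research*, 185:1351–1374, 2008.

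W. Cook, A.M.H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

M. Doostmohammadi and K. Akartunalı. A polyhedral study of two–period relaxations for big–bucket lot–sizing problems: zero setup case. Optimization Online, 2015.

F. Eisenbrand and T. Rothvoss. A parameterized linear formulation of the integer hull. arXiv:2501.02347, 2025.

F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1), 2020.

M. Goemans. Valid inequalities and separation for mixed 0–1 constraints with variable upper bounds. *Operations Research Letters*, 8:315–322, 1989.

Z. Gu, G.L. Nemhauser, and M.W.P. Savelsbergh. Lifted flow cover inequalities for mixed 0–1 integer programs. *Mathematical Programming*, 85:439–467, 1999.

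L. Lovász. Graph theory and integer programming. *Annals of Discrete Mathematics*, 4:141–158, 1979.

A.J. Miller, G.L. Nemhauser, and M.W.P. Savelsbergh. On the polyhedral structure of a multi–item production planning model with setup times. CORE DP 2000/52, Université Catholique de Louvain, 2000.

A.J. Miller, G.L. Nemhauser, and M.W.P. Savelsbergh. A multi–item production planning model with setup times: algorithms, reformulations, and polyhedral characterizations for a special case. CORE DP 2001/6, Université Catholique de Louvain, 2001. Journal version in *Mathematical Programming*, 95:71–90, 2003. Statements cited here are those of the discussion paper.

G.L. Nemhauser and L.A. Wolsey. A recursive procedure to generate all cuts for 0–1 mixed integer programs. *Mathematical Programming*, 46:379–390, 1990.

M.W. Padberg, T.J. Van Roy, and L.A. Wolsey. Valid linear inequalities for fixed charge problems. *Operations Research*, 33:842–861, 1985.

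A. Polak, L. Rohwedder, and K. Węgrzycki. Knapsack and subset sum with small items. In *Proceedings of ICALP*, 2021.

R. Weismantel. Hilbert bases and the facets of special knapsack polytopes. *Mathematics of Operations Research*, 21:886–904, 1996.

L.A. Wolsey and H. Yaman. Convex hull results for generalizations of the constant capacity single node flow set. *Mathematical Programming*, 187:351–382, 2021.
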